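# The Price of Polynomial Time in Constrained Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs to weaken the uniform bias-span assumption of Wei, Li and Yang (2026) for constrained average-reward Markov decision processes (CAMDPs). We keep their generative model and their output class, external mixtures of stationary deterministic policies. For weakly communicating models, we bound by $H$ only the span of the *optimal* bias of each Lagrangian reward. Every unconstrained subproblem of a primal–dual method can then be learned in polynomial time from $\widetilde O(SAH/\epsilon^2)$ samples. The constrained problem is much harder. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time learner succeeds with $\mathrm{poly}(S,A,H)\,\epsilon^{-6+\beta}$ samples, for any $\beta>0$. The exponent is exact: we give a polynomial-time learner that uses $\widetilde O(SAH/\epsilon^6)$ samples. With unlimited computation, $\widetilde O(S^2AH/\epsilon^3)$ samples suffice, and the exponent $3$ is also exact. Both exponents hold under relaxed and under strict feasibility.

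## 1 Introduction

A reinforcement-learning agent that runs indefinitely must often keep a long-run budget while it maximizes long-run reward. CAMDPs are the standard model of this task (Altman, 1999). With known transitions, a weakly communicating CAMDP is solved by a linear program. With unknown transitions, one asks how many simulator calls are needed.

Without the constraint, the answer is $\widetilde\Theta(SAH/\epsilon^2)$ for $S$ states and $A$ actions, where $H$ is the span of the optimal bias (Zurek and Chen, 2024). Badly behaved suboptimal policies do not affect this rate.

With a constraint, Wei, Li and Yang (2026) obtain $\widetilde O(SA(B+H_{\rm unif})/\epsilon^2)$ under a variance condition. Exact feasibility at Slater margin $\zeta$ costs a further factor $\zeta^{-2}$. Their parameters $H_{\rm unif}$ and $B$ bound the bias spans and transient times of *all* deterministic policies. Yet their algorithm only solves unconstrained problems with Lagrangian rewards. This suggests that it should be enough to bound the optimal bias spans of those problems.

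We show that this weaker assumption does permit learning, but at a slower rate that depends on the available computation. The table lists the best exponent $e$ in sample bounds of the form $\mathrm{poly}(S,A,B,H,1/\zeta)\,\epsilon^{-e}$, up to logarithms.

| Span assumption | Unlimited time | Polynomial time |
|---|---|---|
| All deterministic policies (Wei et al.) | 2 | 2 |
| Lagrangian-optimal policies (this paper) | 3 | 6 |

**Contributions.**

- Our main result is a lower bound of $\epsilon^{-6+\beta}$ samples for polynomial-time learners (Theorem 5). It rests on a standard worst-case hypothesis. It allows adaptive sampling and any polynomial dependence on the other parameters.
- We match it with a polynomial-time learner that uses $\widetilde O(SAH/\epsilon^6)$ samples under relaxed feasibility and $\widetilde O(SAH/(\epsilon^6\zeta^2))$ under strict feasibility (Theorem 2).
- We show that the barrier is computational, since the information-theoretic exponent is $3$ (Theorems 3 and 4).

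Thus, with one constraint and a tabular model, the best error from $N$ samples scales as $N^{-1/3}$, while the best error in polynomial time scales as $N^{-1/6}$.

### 1.1 Related Work

The closest work is Wei et al. (2026), which builds on the discounted analysis of Vaswani et al. (2022). Its lower bounds are of order $\epsilon^{-2}$ and do not involve computation. Zurek and Chen (2026) sharpen the unconstrained rate to within constant factors. In the online setting, Chen et al. (2022) obtain $\sqrt T$ regret through a nonconvex span-constrained program. Yu et al. (2026) obtain it efficiently with a policy that tracks its accumulated violation. Such policies lie outside the output class studied here.

Feinberg (2000) showed that planning a single deterministic constrained policy is NP-hard. Mixtures remove this obstacle when the model is known, and we show that hardness returns when it is sampled. Kane et al. (2022) prove computational–statistical gaps for reinforcement learning with linear function approximation. The idea that extra samples can reveal a hidden witness goes back to Decatur et al. (2000), and Blanc et al. (2025) base such tradeoffs on NP-hardness. We know of no earlier gap in the accuracy exponent for CAMDPs.

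Three of our tools have precedents. Zurek and Chen (2024) use undetectably rare transitions to show that the span cannot be estimated. Our tree gadget is in the spirit of parametric shortest paths with many breakpoints (Carstensen, 1983) and of the squaring network of Yarotsky (2017). Lemma 7 uses dyadic averaging in the style of Maxwell and Woodroofe (2000).

## 2 Problem Formulation

A CAMDP has an unknown kernel $P$, known signals $r,c\in[0,1]$ on state–action pairs, a threshold $b$, and an initial distribution $s$. Write $\rho_q^\pi$ for the long-run average of a signal $q$ under a stationary deterministic policy $\pi$ started from $s$. An *external mixture* draws one such policy and keeps it forever, so its gains are the corresponding averages. We assume feasibility and let $\pi^*$ maximize $\rho_r$ over mixtures with $\rho_c\ge b$.

An output $\hat\pi$ *succeeds* if $\rho_r^{\hat\pi}\ge\rho_r^{\pi^*}-\epsilon$ and it meets the relevant requirement below.

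- **Relaxed feasibility:** $\rho_c^{\hat\pi}\ge b-\epsilon$. In this case put $\tau=\epsilon$.
- **Strict feasibility:** $\rho_c^{\hat\pi}\ge b$. The learner is given $\zeta\in(0,1]$ such that some policy has $\rho_c\ge b+\zeta$. In this case put $\tau=\epsilon\zeta$.

For $\theta\in[0,1]$, the normalized Lagrangian reward is $q_\theta=\theta r+(1-\theta)c$. If $P$ is weakly communicating, the optimal gain $g(\theta)$ of $q_\theta$ is independent of the initial state. The bias $h_\theta$ of a Blackwell-optimal policy then satisfies (Puterman, 1994)
$$g(\theta)+h_\theta(x)=\max_a\{q_\theta(x,a)+P(\cdot\mid x,a)h_\theta\}.\tag{1}$$
The function $g$ is convex and $1$-Lipschitz, being a maximum of affine functions with slopes in $[-1,1]$. Write $\mathrm{sp}(h)=\max h-\min h$.

**Assumption 1 (Lagrangian span).** The kernel $P$ is weakly communicating, and a supplied $H\ge1$ satisfies $\mathrm{sp}(h_\theta)\le H$ for all $\theta\in[0,1]$.

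For weakly communicating models, this holds with $H=\max\{1,H_{\rm unif}\}$ by linearity of the bias. It also holds when the diameter is at most $H$ (Bartlett and Tewari, 2009). As in Wei et al., $B$ denotes a bound on the expected time any deterministic policy needs to reach its recurrent states. Our upper bounds do not use $B$.

A *learner* queries a generative model, possibly adaptively, within a fixed budget. It outputs a list of policies and weights that succeeds with probability at least $1-\delta$. It is *efficient* if its running time is polynomial in the input length and in $B+H$, $1/\zeta$, $1/\epsilon$ and $\log(1/\delta)$.

**Assumption 2 (Parameterized hardness).** No bounded-error randomized algorithm decides $k$-Clique on $n$ vertices in time $f(k)n^{O(1)}$ with $f$ computable.

This is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006). Only Theorem 5 uses it.

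## 3 Methodology

Put $\Delta=\tau/20$. A *certificate* is a triple $(\pi,\underline r,\underline c)$ with $\pi$ deterministic, $\underline r\le\rho_r^\pi$ and $\underline c\le\rho_c^\pi$. It is *sharp at $\theta$* if
$$\rho_{q_\theta}^\pi\ge g(\theta)-\Delta,\qquad \rho_r^\pi-\underline r\le\Delta+\epsilon/8,\qquad \rho_c^\pi-\underline c\le\Delta+\theta\epsilon/8 .$$
Both upper bounds use the following template.

> **Algorithm 1 (Certify and mix).**
> 1. Draw the same number of samples from every state–action pair.
> 2. Compute a finite list of certificates $(\pi_i,\underline r_i,\underline c_i)$.
> 3. Output mixture weights $\mu$ that maximize $\sum_i\mu_i\underline r_i$ subject to $\sum_i\mu_i\underline c_i\ge b'$. Here $b'=b-\epsilon$ in the relaxed case and $b'=b$ in the strict case.

**Lemma 1 (Mixing guarantee).** Suppose every $\theta\in[0,1]$ is within $\Delta$ of a point at which some listed certificate is sharp. Then the output of Algorithm 1 succeeds.

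The proof is in Appendix A. The two upper bounds differ only in Step 2.

## 4 Upper Bound in Polynomial Time

**Theorem 2 (Efficient learner).** Under Assumption 1, there is an efficient learner with sample budget
$$\widetilde O\!\left(\frac{SAH}{\epsilon^4\tau^2}\right).$$
This is $\widetilde O(SAH/\epsilon^6)$ under relaxed feasibility and $\widetilde O(SAH/(\epsilon^6\zeta^2))$ under strict feasibility.

*Proof sketch.* Solve the Lagrangian problems to accuracy of order $\epsilon^2\tau$ on a grid of spacing of order $\epsilon\tau$. A near-optimal policy defines an approximate tangent to $g$, so difference quotients of $g$ bracket its two gains. By convexity, the bracket has width $O(\epsilon)$ somewhere in every window of length $\Delta$. Appendix B gives the details. ∎

## 5 Upper Bound with Unlimited Computation

**Theorem 3 (Inefficient learner).** Under Assumption 1, there is a learner with sample budget
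$$\widetilde O\!\left(S^2AH\left(\frac1{\epsilon^2\tau}+\frac1{\tau^2}\right)\right).$$
Under relaxed feasibility this is $\widetilde O(S^2AH/\epsilon^3)$.

*Proof sketch.* Certify every deterministic policy by its worst gains over a confidence set. Each window contains a $\theta$ at which $g$ has curvature $\widetilde O(1/\tau)$ at all relevant scales. For a policy that is greedy at this $\theta$, expected $t$-step averages of $r-c$ depend on the starting state by only $\widetilde O(\sqrt{H/(\tau t)})$. Its gains are therefore stable across the confidence set. Appendix C gives the details. ∎

## 6 Lower Bound for Arbitrary Learners

A two-state example shows that the exponent in Theorem 3 cannot be lowered.

**Theorem 4 (Statistical lower bound).** Let $H\ge1$, $\epsilon\le1/100$ and $\zeta\le1/4$. A learner that succeeds with probability $3/4$ on all two-state CAMDPs satisfying Assumption 1 needs $\Omega(H/(\epsilon^2\tau))$ samples.

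*Proof sketch.* Left alone, the chain changes state at a rate of order $\tau/H$, and forcing a change is too costly. The learner must therefore estimate this rate to relative accuracy $\epsilon$. Appendix D gives the details. ∎

## 7 Lower Bound for Polynomial-Time Learners

**Theorem 5 (Computational lower bound).** Suppose Assumption 2 holds, and fix any constants $C\ge1$ and $\beta\in(0,1)$. No efficient learner succeeds with probability $1-\epsilon$ on all CAMDPs satisfying Assumption 1 while using at most
$$\bigl(SA(B+H)/\zeta\bigr)^{C}\,\epsilon^{-6+\beta}$$
samples. This holds under both feasibility notions, and already for unichain instances with $B\le H$.

Taking $\delta=\epsilon$ and decreasing $\beta$ shows that the theorem covers all bounds with polylogarithmic dependence on $1/\delta$ and $1/\epsilon$.

*Proof sketch.* We reduce from the disjoint-paths problem in acyclic digraphs. Appendix E contains the complete argument, which has three parts.

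First, a constant-depth gadget of size $O(J^{1/L})$ offers about $J$ reward–constraint pairs along a parabola of depth about $1/J$. Here $L$ is a large constant and $J\approx1/\epsilon$. Two copies offer interlaced points. Their gains differ at scale $1/J$, but their optimal Lagrangian values differ by only $O(J^{-3})$.

Second, the policy splits its mass between the two copies by routing through the input graph. One particular split is attainable only along disjoint paths. A transition bias of order $J^{-3}$ on a hidden solution makes that split optimal for every $\theta$. A second block has this split built in. The blocks then have equal optimal gains, so joining them by arbitrarily rare transitions keeps $H$ small.

Third, the learner cannot see the rare transitions, so its mixture must work for all of their possible rates. A Fourier argument shows that at least half of its weight, on average, lies on policies that solve the routing problem. With $O(J^6)$ samples the learner cannot reliably detect the bias either. A reduction can therefore simulate the samples without knowing a solution. ∎

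## 8 Conclusion

Replacing the uniform span by the Lagrangian span raises the accuracy exponent from $2$ to $3$, and to $6$ for efficient learners. The exponents of $S$, $A$, $H$ and $1/\zeta$ in Theorem 2 cannot be lowered either, by the weakly communicating lower bound of Wei et al. at fixed $\epsilon$.

Theorem 5 is conditional on Assumption 2, and it concerns external mixtures of deterministic policies. It makes no claim about outputs that randomize at every step or use memory. We also leave open the best dependence on $S$ in Theorem 3.

## A Proof of Lemma 1

Fix $\theta$ and take a certificate that is sharp at some $\theta'$ with $|\theta-\theta'|\le\Delta$. Both $g$ and $\theta\mapsto\rho^\pi_{q_\theta}$ are $1$-Lipschitz, so $\rho_{q_\theta}^\pi\ge g(\theta)-3\Delta$. Hence
$$\theta\underline r+(1-\theta)\underline c\ \ge\ g(\theta)-4\Delta-(\theta+\theta')\epsilon/8\ \ge\ g(\theta)-\tau/4-\theta\epsilon/4 .$$
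Let $(r_0,c_0)$ be the gains of any mixture. Then $g(\theta)\ge\theta r_0+(1-\theta)c_0$ for every $\theta$. The minimax theorem gives weights $\mu$ with
$$\sum_i\mu_i\underline r_i\ge r_0-\tau/4-\epsilon/4,\qquad \sum_i\mu_i\underline c_i\ge c_0-\tau/4 .$$

In the relaxed case, apply this to $\pi^*$. In the strict case, apply it to the mixture with weight $1-\epsilon/4$ on $\pi^*$ and weight $\epsilon/4$ on a Slater policy. That mixture has $r_0\ge\rho_r^{\pi^*}-\epsilon/4$ and $c_0\ge b+\tau/4$.

In both cases, the program in Step 3 is feasible with value at least $\rho_r^{\pi^*}-3\epsilon/4$. The true gains of its solution dominate the certified ones. ∎

## B Proof of Theorem 2

We use Theorem 1 of Zurek and Chen (2024) at target accuracy $H$, with their observation that an upper bound on the span suffices. Consider a weakly communicating MDP whose optimal bias span is at most $H\le(1-\gamma)^{-1}$. Given
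$$O\!\left(\frac{1}{(1-\gamma)^2H}\log\frac{SA}{(1-\gamma)\delta H}\right)$$
samples per pair, their polynomial-time planner returns a deterministic $\pi$ with $\|V_\gamma^*-V_\gamma^\pi\|_\infty\le H$, with probability at least $1-\delta$. Here $V_\gamma$ denotes the $\gamma$-discounted value.

**Lemma 6 (Lagrangian solver).** Fix $\theta$ and $\alpha\in(0,1)$. From $\widetilde O(H/\alpha^2)$ samples per pair, one can efficiently compute $\pi$ and $\hat g$ such that, with probability at least $1-\delta$,
$$\rho_{q_\theta}^\pi\ge g(\theta)-\alpha,\qquad|\hat g-g(\theta)|\le\alpha .$$

*Proof.* Run the planner with $1-\gamma=\alpha/(4H)$ and put $V=V_\gamma^\pi$. Equation (1) gives $\|V_\gamma^*-g(\theta)/(1-\gamma)\|_\infty\le H$. So every entry of $V-g(\theta)/(1-\gamma)$ lies in $[-2H,H]$.

Along $\pi$ we have $q_\theta=f+(1-\gamma)P_\pi V$, where $f=V-P_\pi V$. The second term lies in $[0,1]$ and is within $\alpha/2$ of $g(\theta)$. Thus $|f|\le1$. By telescoping, $\|\sum_{i<t}P_\pi^if\|_\infty\le3H$ for all $t$. The gain of $f$ is therefore zero, which proves the first claim.

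For a trajectory $(x_t)$ of $\pi$, conditioning on $x_t$ gives
$$\mathbb E\Bigl(\sum_{t<n}f(x_t)\Bigr)^2\le2\sum_{t<n}\mathbb E\Bigl[f(x_t)\sum_{t\le i<n}f(x_i)\Bigr]\le6Hn .$$
For $n\ge96H/\alpha^2$, the average of $q_\theta$ along the trajectory is within $\alpha$ of $g(\theta)$ with probability at least $3/4$. Let $\hat g$ be the median of $O(\log(1/\delta))$ independent averages. The trajectories can be simulated from a second table of $O(n\log(1/\delta))$ samples per pair. ∎

Set
$$m=\lceil32/\epsilon\rceil,\qquad\kappa=1/\lceil(m+1)/\Delta\rceil,\qquad\alpha=\epsilon\kappa/160=\Theta(\epsilon^2\tau).$$
Apply Lemma 6 at every grid point $\theta_j=j\kappa\in[0,1]$, reusing the same samples and taking a union bound. Call the results $\pi_j,\hat g_j$, and put $d=r-c$.

At an interior grid point, $\rho^{\pi_j}_{q_{\theta_j}}\pm\kappa\rho_d^{\pi_j}\le g(\theta_j\pm\kappa)$. Hence $d_j^-\le\rho_d^{\pi_j}\le d_j^+$, where
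$$d_j^-=\frac{\hat g_j-\hat g_{j-1}-3\alpha}{\kappa},\qquad d_j^+=\frac{\hat g_{j+1}-\hat g_j+3\alpha}{\kappa}.$$
Since $r=q_\theta+(1-\theta)d$ and $c=q_\theta-\theta d$, the numbers
$$\underline r_j=\hat g_j-2\alpha+(1-\theta_j)d_j^-,\qquad\underline c_j=\hat g_j-2\alpha-\theta_jd_j^+$$
form a certificate for $\pi_j$. Their errors are at most $3\alpha+(d_j^+-d_j^-)$ and $3\alpha+\theta_j(d_j^+-d_j^-)$, respectively. Also $3\alpha\le\Delta$.

The second differences $g(\theta_{j+1})-2g(\theta_j)+g(\theta_{j-1})$ are nonnegative and sum to at most $2\kappa$. So among any $m$ consecutive interior points, one satisfies
$$d_j^+-d_j^-\le2/m+10\alpha/\kappa\le\epsilon/8 .$$
Its certificate is sharp at $\theta_j$. Every $\theta$ is within $(m+1)\kappa\le\Delta$ of all points of some such run, so Lemma 1 applies. The sample count is $\widetilde O(SAH/\alpha^2)$, and the grid has $O(1/(\epsilon\tau))$ points. ∎

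## C Proof of Theorem 3

For a stochastic matrix $W$, write $\bar W_t=t^{-1}\sum_{i<t}W^i$.

**Lemma 7 (Stability of the gain).** Let $\xi=2^{-I}$. Let $W,W'$ be stochastic matrices with $\sum_y\sqrt{W(x,y)W'(x,y)}\ge1-\xi$ for every $x$. Suppose $\mathrm{sp}(\bar W_tf)\le\sigma/\sqrt t$ for $t=1,2,4,\dots,2^I$. Then all stationary distributions $\nu$ of $W$ and $\nu'$ of $W'$ satisfy
$$|\nu f-\nu'f|\le(I+1)\sigma\sqrt\xi .$$

*Proof.* Started from $\nu'$, the two laws of a $t$-step path have Hellinger affinity at least $(1-\xi)^t$. Their total variation distance is therefore at most $\sqrt{2t\xi}$. Since $\bar W_{2t}=\frac12(\bar W_t+W^t\bar W_t)$ and $\nu'W'=\nu'$,
$$|\nu'(\bar W_t-\bar W_{2t})f|=\tfrac12\bigl|\nu'(W'^t-W^t)\bar W_tf\bigr|\le\sigma\sqrt\xi .$$
Sum this over $t=1,2,\dots,2^{I-1}$. Finally, $\nu f=\nu\bar W_{2^I}f$, and $|(\nu'-\nu)\bar W_{2^I}f|\le\sigma\sqrt\xi$. ∎

**The certificates.** Let $I$ be the least positive integer such that $\xi=2^{-I}$ satisfies
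$$(I+1)\sqrt{2H\xi}\le\Delta,\qquad4(I+2)^2\sqrt{H\xi/\Delta}\le\epsilon/8 .$$
Then $1/\xi=\widetilde O(H/\tau^2+H/(\epsilon^2\tau))$.

Form the empirical kernel $\widehat P$ from $n$ samples per pair. Let $\mathcal P$ be the set of kernels $P'$ with $\|\sqrt{P'}-\sqrt{\widehat P}\|_2^2\le\xi/2$ in every row. Bernstein's inequality gives $(\sqrt{\hat p}-\sqrt p)^2=O(\log(SA/\delta)/n)$ simultaneously for all entries, with probability at least $1-\delta$. So $P\in\mathcal P$ for some $n=\widetilde O(S/\xi)$. On this event, each row of each $P'\in\mathcal P$ has affinity at least $1-\xi$ with the true row.

List every deterministic policy, with $\underline r$ and $\underline c$ the infima of its gains over $\mathcal P$. These are certificates.

**Sharpness.** Fix $\theta$. Choose an interval $\mathcal I\subset[\Delta/2,1-\Delta/2]$ of length $\Delta/2$ whose points are all within $\Delta$ of $\theta$. For dyadic $t$ with $4H/\Delta\le t\le2^I$, put $\kappa_t=\sqrt{H\Delta/t}\le\Delta/2$ and
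$$D_t(\theta')=g(\theta'+\kappa_t)+g(\theta'-\kappa_t)-2g(\theta')\ge0 .$$
The measure $g''$ has mass at most $2$, and $D_t$ is its convolution with a tent of area $\kappa_t^2$. Hence $\int_{\mathcal I}D_t\le2\kappa_t^2$. Averaging $\sum_tD_t/\kappa_t^2$ over $\mathcal I$ gives a point $\theta'$ with $D_t(\theta')\le4(I+1)\kappa_t^2/\Delta$ for all these $t$.

Let $\pi$ be greedy in (1) at $\theta'$, and put $W=P_\pi$. Summing (1) along trajectories gives, entrywise,
$$|\bar W_tq_{\theta'}-g(\theta')|\le H/t,\qquad\bar W_tq_{\theta'\pm\kappa_t}\le g(\theta'\pm\kappa_t)+H/t .$$
Consequently $\mathrm{sp}(\bar W_tq_{\theta'})\le\min\{1,2H/t\}\le\sqrt{2H/t}$ for all $t$. For $d=r-c$,
$$\mathrm{sp}(\bar W_td)\le\frac{D_t(\theta')+4H/t}{\kappa_t}\le4(I+2)\sqrt{\frac H{\Delta t}} .$$
The last bound also holds for $t<4H/\Delta$, because the span is at most $2$.

A gain is the mean of the signal under a stationary distribution. By Lemma 7, replacing $P$ by any $P'\in\mathcal P$ changes $\rho^\pi_{q_{\theta'}}$ by at most $\Delta$ and $\rho_d^\pi$ by at most $\epsilon/8$. Since $r=q_{\theta'}+(1-\theta')d$ and $c=q_{\theta'}-\theta'd$, the certificate of $\pi$ is sharp at $\theta'$. Lemma 1 applies. ∎

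## D Proof of Theorem 4

In the relaxed case take $\zeta=1/4$. It then suffices, in both cases, to treat learners that may violate the constraint by $4\zeta\epsilon$.

There are two states $x,y$, two actions, and threshold $b=1/2$. Put $p=64\epsilon\zeta/H$.

| Action | $(r,c)$ | Probability of changing state |
|---|---|---|
| wait at $x$ | $(1,\frac12-2\zeta)$ | $p$ |
| wait at $y$ | $(0,\frac12+2\zeta)$ | $p'$ |
| switch at either state | $(0,0)$ | $1/H$ |

Instance $M_0$ has $p'=p$, and $M_1$ has $p'=(1+24\epsilon)p$. Both have diameter at most $H$, so Assumption 1 holds. Switching at $x$ and waiting at $y$ gives $\rho_c=(\frac12+2\zeta)/(1+p'H)\ge b+\zeta$, because $p'H\le\zeta$.

Let $f$ be the long-run frequency of switch actions. Every mixture satisfies
$$\rho_c=\tfrac12+4\zeta(\tfrac12-\rho_r)-(\tfrac12+2\zeta)f .$$
So success in either instance requires $\rho_r+f/(8\zeta)\le\frac12+\epsilon$.

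In $M_0$, always waiting is feasible and has reward $1/2$. A successful mixture therefore has $\rho_r\ge\frac12-\epsilon$ and $f\le16\epsilon\zeta$. Each other deterministic policy has $f\ge pH/(1+pH)\ge32\epsilon\zeta$. Hence always waiting has weight at least $1/2$.

Passing to $M_1$ raises the reward of that policy by $12\epsilon/(2+24\epsilon)>5\epsilon$ and leaves the other rewards unchanged. The mixture then has $\rho_r>\frac12+\epsilon$ and fails. Thus no output succeeds in both instances.

Each query contributes Kullback–Leibler divergence $O(p\epsilon^2)$. The chain rule and Pinsker's inequality give the lower bound $\Omega(1/(p\epsilon^2))=\Omega(H/(\epsilon^3\zeta))$. ∎

## E Proof of Theorem 5

Suppose such a learner exists. Strict success implies relaxed success, so we use only the relaxed guarantee.

### E.1 The routing problem

Slivkins (2010) proved that the following problem is W[1]-hard with parameter $k$: given an acyclic digraph and $k$ terminal pairs, decide whether the pairs can be joined by edge-disjoint paths.

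We first normalize the input. Give each terminal a private pendant edge and pass to the line digraph. Delete the vertices that lie on no source-to-sink path, rejecting if a terminal is deleted. Then subdivide edges according to a topological order.

The result is a graph $G$ of polynomial size with layers $0,\dots,m$, whose edges join consecutive layers. Layer $0$ consists of the sources $\mathsf s_1,\dots,\mathsf s_k$, and layer $m$ consists of the sinks $\mathsf t_1,\dots,\mathsf t_k$. Every non-sink has an outgoing edge. A *solution* is a family of vertex-disjoint paths joining $\mathsf s_i$ to $\mathsf t_i$ for every $i$. We may assume $k\ge2$.

Put $F=(k+1)(k^k-1)$. Let $L\ge1$ be an integer and $Q$ a positive multiple of $2F$; both are chosen in Section E.6. Set
$$J=Q^L,\qquad\sigma=\frac1{2FJ},\qquad\eta=\frac1{36J},\qquad\alpha=\frac{2\eta}{J^2}=\frac1{18J^3}.$$

### E.2 A small tree that traces a parabola

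For $j\in\mathbb Z_Q$, let $|j|\le Q/2$ be the least absolute value of a representative, and put $\Lambda_{i,j}=Q^{-i}(\mathbb Z+j/Q)$. Take a complete binary tree with leaves at level $0$ and root at level $L$. Each node $\nu$ holds states $(\nu,j)$ for $j\in\mathbb Z_Q$. Actions pay an *offset* and a *height*.

- A leaf state $(\nu,j)$ has one action for each $a\in\Lambda_{0,j}\cap[-3,3]$. This action pays offset $a$ and height $-a^2$, and exits the tree.
- A state $(\nu,j)$ at level $i\ge1$ has one action for each $l\in\mathbb Z_Q$. This action pays offset $0$ and height $\frac1Q(1-\frac1Q)|j|^2Q^{-2i}$. It moves to state $l$ of the left child with probability $1-1/Q$, and to state $l+j$ of the right child otherwise.

The *outcome* of a deterministic policy from a state is the pair $(a,y)$ of expected total offset and expected total height.

**Lemma 8 (Outcomes).** Every outcome from a level-$i$ state $(\nu,j)$ satisfies $a\in\Lambda_{i,j}\cap[-3,3]$ and $y\le-a^2$. Conversely, $(a,-a^2)$ is an outcome whenever $a\in\Lambda_{i,j}$ and $|a|\le2+2^{-i}$.

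*Proof.* We use induction on $i$; the case $i=0$ is the definition. Suppose action $l$ is played and the left and right children have offsets $a'$ and $a''$. Then
$$a'\in Q^{-i}(l+Q\mathbb Z),\qquad a''-a'\in Q^{-i}(j+Q\mathbb Z).$$
Hence $a=a'+(a''-a')/Q$ lies in $\Lambda_{i,j}\cap[-3,3]$, and $|a''-a'|\ge|j|Q^{-i}$. The identity
$$\left(1-\tfrac1Q\right)a'^2+\tfrac1Qa''^2=a^2+\tfrac1Q\left(1-\tfrac1Q\right)(a''-a')^2$$
now gives $y\le-a^2$.

For the converse, represent $j$ by an integer of absolute value $|j|$. Take $a'=a-jQ^{-i-1}$, $a''=a'+jQ^{-i}$ and $l=Q^ia'\bmod Q$. Both $a'$ and $a''$ are within $Q^{1-i}/2\le2^{-i}$ of $a$. By induction the two disjoint subtrees attain $(a',-a'^2)$ and $(a'',-a''^2)$, and the identity gives equality. ∎

We now add two *extreme* actions, labelled $+$ and $-$, at the root states. To implement them, give every other node two additional states with these labels. An extreme action, or the single action at a signed internal state, pays nothing. It moves to the state of the same sign in the left or right child, with probabilities $1-1/Q$ and $1/Q$. A signed leaf state pays offset $\pm3$ and height $-5$, and exits. The extreme outcomes are thus $(\pm3,-5)$.

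*Tree 0* is a copy entered at root state $0$. All its offsets lie in $J^{-1}\mathbb Z$. *Tree 1* is a copy entered at root state $Q/(2F)$. Its non-extreme offsets lie in $J^{-1}\mathbb Z+\sigma$.

Let $f_e(\lambda)$ be the maximum of $y+2\lambda a$ over the outcomes of tree $e$. We claim that
$$|f_0(\lambda)-f_1(\lambda)|\le J^{-2}\qquad\text{for all }\lambda\in\mathbb R.\tag{2}$$
For $|\lambda|\le1$, we have $6|\lambda|-5\le\lambda^2$, so Lemma 8 places both values in $[\lambda^2-J^{-2},\lambda^2]$. For $\lambda\ge1$ and $a\le3$,
$$(6\lambda-5)-(2\lambda a-a^2)\ge(a-1)^2\ge0,$$
so both values equal $6\lambda-5$. The case $\lambda\le-1$ is symmetric. This proves (2).

Lemma 8 also gives $f_0(0)=0$ and $f_1(0)=-\sigma^2$, attained at offsets $0$ and $\sigma$.

### E.3 Hard family

We specify two auxiliary signals $u,w\in[-\frac14,\frac14]$ and set
$$r=\tfrac12+u+w,\qquad c=\tfrac12+u-w .$$
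A tree action with offset $a$ and height $y$ has $w=a/12$ and $u=\eta y$. Unless stated otherwise, $u=w=0$. Action sets are padded to a common size by duplication.

The CAMDP consists of two *blocks*. Each block has an entry state, a layered graph with some edges *marked*, and its own trees 0 and 1. One *cycle* through a block proceeds as follows.

1. The entry state moves to $\mathsf s_i$ with probability $(k-1)k^{i-1}/(k^k-1)$.
2. At a non-sink $v$, the policy chooses an edge $(v,v')$. The chain moves to one of two states $v'_+,v'_-$, which have $u=\pm\frac14$ and lead to $v'$. The probability of $v'_+$ is $\frac12+\alpha$ if the edge is marked and $\frac12$ otherwise.
3. The sink $\mathsf t_j$ enters tree 1 with probability $j/(k+1)$, and tree 0 otherwise.
4. A leaf state–action pair $z$ ends the cycle. It moves to the entry of the other block with probability $\xi\ell(z)$, and otherwise to the entry of its own block.

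Every cycle has length $T=2m+L+3$.

Assume for now that $G$ has a solution, and fix one. Block 1 uses $G$ with exactly the edges of this solution marked. Block 2 uses $k$ disjoint paths of length $m$ joining $\mathsf s_i$ to $\mathsf t_i$, with all edges marked. The chain starts at the entry of block 1. The family is indexed by a positive function $\ell$ and a small $\xi>0$; write $M_{\ell,\xi}$ for its members.

Fix a deterministic policy. In block 1 it routes each $\mathsf s_i$ to some $\mathsf t_{j(i)}$, so a cycle enters tree 1 with probability
$$p=\frac{k-1}{F}\sum_{i=1}^kk^{i-1}j(i)\ \in\ \Bigl\{\frac1F,\dots,\frac{F-1}F\Bigr\}.$$
Let $p^*$ be the value for $j(i)=i$, which is also the probability in block 2. By uniqueness of base-$k$ expansions, $p=p^*$ forces $j(i)=i$ for all $i$. Routes that meet end at the same sink. Hence **a policy with $p=p^*$ encodes a solution**.

Let $a_0,a_1$ be the offsets of the two trees in block 1, and $a_0',a_1'$ those in block 2. Define
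$$Z_1=(1-p)a_0+pa_1,\qquad Z_2=(1-p^*)a_0'+p^*a_1',\qquad X=Z_1-Z_2 .$$
For a cycle in block $i$, let $U_i$ be the expected sum of $u$, and let $\ell_i$ be the expected value of $\ell(z)$. The sequence of entry states is a two-state chain with switching probabilities $\xi\ell_1$ and $\xi\ell_2$. Therefore
$$\phi=\frac{\ell_2}{\ell_1+\ell_2},\qquad T\rho_u=\phi U_1+(1-\phi)U_2,\qquad12T\rho_w=Z_2+\phi X,\tag{3}$$
where $\phi$ is the long-run fraction of cycles spent in block 1. These gains do not depend on $\xi$.

Finally, put
$$U^*=\frac{m\alpha}2-\eta p^*\sigma^2,\qquad Z^*=p^*\sigma,\qquad b=\frac12+\frac{U^*-Z^*/12}T .$$
The signals and the threshold do not depend on the chosen solution.

### E.4 Span, transient time and Slater margin

**Lemma 9 (Parameters).** Every $M_{\ell,\xi}$ is unichain and satisfies Assumption 1 with $H=T$. One may take $B=T$ and $\zeta=1/(9T)$. Every policy has $U_1,U_2\le U^*$, and every successful mixture satisfies
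$$\rho_u\ge U^*/T-\epsilon,\qquad|\rho_w-Z^*/(12T)|\le\epsilon .\tag{4}$$

*Proof.* Under any policy, every state reaches an entry within $T$ steps, and the two entries communicate. So the model is unichain and weakly communicating, and $B=T$ is valid.

Fix $\theta$ and put $\lambda=(2\theta-1)/(24\eta)$. Since $q_\theta-\frac12=u+(2\theta-1)w$, a tree outcome $(a,y)$ contributes $\eta(y+2\lambda a)$ to the cycle sum of $q_\theta-\frac12$. Each marked edge contributes $\alpha/2$.

Any path from $\mathsf s_i$ other than its marked path uses an unmarked edge, and so loses at least $\alpha/2$. By (2), reaching a different sink gains at most $\eta J^{-2}=\alpha/2$. The largest expected cycle sum is therefore the same in both blocks:
$$\Gamma(\lambda)=\frac{m\alpha}2+\eta\bigl[(1-p^*)f_0(\lambda)+p^*f_1(\lambda)\bigr].$$
In particular, $U_i\le\Gamma(0)=U^*$.

Put $g=\frac12+\Gamma(\lambda)/T\in[0,1]$. Let $h(x)$ be the largest expected sum of $q_\theta-g$ from $x$ to the end of the current cycle. Then $h$ vanishes at both entries, so $(g,h)$ solves (1) for every $\ell$ and $\xi$. Its values lie in $[-Tg,T(1-g)]$, so $\mathrm{sp}(h)\le T$.

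The set where $h-h_\theta$ is maximal is closed under a policy greedy for $h$. The set where it is minimal is closed under a policy greedy for $h_\theta$. Both sets contain the entries, so $h-h_\theta$ is constant. This verifies Assumption 1.

Next, follow the marked paths and play the negative extreme action in all four trees. This gives $\rho_c-b\ge(\frac14-5\eta)/T\ge1/(9T)$.

Finally, follow the marked paths and use the outcomes $(0,0)$ and $(\sigma,-\sigma^2)$ in both blocks. This policy has $U_i=U^*$ and $Z_i=Z^*$, so it is feasible. Comparing a successful mixture with it gives
$$\rho_u\pm\rho_w\ge(U^*\pm Z^*/12)/T-\epsilon .$$
Together with $\rho_u\le U^*/T$, these two inequalities imply (4). ∎

### E.5 Separation of successful outputs

Run the learner with the parameters of Lemma 9 and $\delta=\epsilon$. Enforce its sample and time budgets, and use a default output if it exceeds them or returns no valid mixture. Let $M_\circ$ be the model with $\xi=0$, which does not depend on $\ell$. Run the learner on $M_\circ$ and draw one policy from its output. Below, $\mathbb E$ and $\Pr$ refer to the law of this policy.

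**Lemma 10 (The output encodes a solution).** There is a computable integer $K=K(k,L)$ such that $\Pr(p=p^*)\ge1/2$ when $\epsilon=1/(KJT)$.

*Proof.* **Step 1: one output must pass every test.** Fix $\ell$. As $\xi\to0$, the law of the run on $M_{\ell,\xi}$ converges in total variation to the law of the run on $M_\circ$. By (3), the set of successful outputs does not depend on $\xi$. So the output computed from $M_\circ$ satisfies (4), with gains given by (3), with probability at least $1-\epsilon$.

On the failure event, each deviation in (4) is at most $1/2$. Hence, for every positive $\ell$,
$$\bigl|\mathbb E[Z_2+\phi X]-Z^*\bigr|\le24T\epsilon,\qquad\mathbb E\bigl[U^*-\phi U_1-(1-\phi)U_2\bigr]\le2T\epsilon .\tag{5}$$
There are finitely many deterministic policies, so (5) also holds for pointwise limits of the functions $\phi$.

**Step 2: product tests.** A deterministic policy reaches exactly one state in each of the $2^{L+2}$ leaves of the four trees. Let $z_\nu$ be the state–action pair it uses in leaf $\nu$. Choose a set of *allowed* pairs in each leaf. Let $R$ be the event that every $z_\nu$ is allowed.

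For an integer $j\ge1$ and a small $\vartheta>0$, define $\ell$ by the following table.

| | Allowed pairs | Other pairs |
|---|---|---|
| Block 1, tree 0 | $\vartheta$ | $\vartheta^{-2}$ |
| Block 1, tree 1 | $j$ | $\vartheta^{-2}$ |
| Block 2 | $\varrho$ | $\vartheta^{-1}$ |

Let $\vartheta\to0$, once with $\varrho=1$ and once with $\varrho=\vartheta$.

- If block 1 uses a disallowed pair, then $\phi\to0$ in both cases.
- If only block 2 does, then $\phi\to1$ in both cases.
- On $R$, the two limits are $1/(1+jp)$ and $0$.

Subtracting the two instances of (5) gives
$$\Bigl|\mathbb E\Bigl[\frac{X\mathbf 1_R}{1+jp}\Bigr]\Bigr|\le48T\epsilon .$$
The matrix with entries $1/(1+jp)$, for $j=1,\dots,F-1$ and $p=1/F,\dots,(F-1)/F$, is a row-scaled Cauchy matrix and hence invertible. So there is a computable $K_0(k)$ such that, for all $R$ and $p_0$,
$$\bigl|\mathbb E[X\mathbf 1_R\mathbf 1\{p=p_0\}]\bigr|\le K_0T\epsilon .\tag{6}$$

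**Step 3: Fourier tests.** The probability of reaching a leaf, given that its tree is entered, does not depend on the policy. Therefore, on $\{p=p_0\}$, the variable $X$ is a fixed linear combination of the offsets of the pairs $z_\nu$. On this event, for real $\omega$,
$$e^{\mathrm i\omega X}=\prod_\nu\Phi_\nu(z_\nu)\qquad\text{with }|\Phi_\nu|=1 .$$
Split each $\Phi_\nu$ into the positive and negative parts of its real and imaginary parts. Each part is $[0,1]$-valued, and so is a convex combination of indicators. Expand the product, apply (6), and sum over $p_0$. This gives
$$\bigl|\mathbb E[Xe^{\mathrm i\omega X}]\bigr|\le K_1T\epsilon,\qquad K_1=\bigl\lceil4^{2^{L+2}}FK_0\bigr\rceil .$$
The left side is the modulus of the derivative of the characteristic function of $X$. Hence $1-\mathbb E\cos(\omega X)\le K_1T\epsilon|\omega|$.

Put $x_0=\sigma/F$ and average over $\omega\in[0,2/x_0]$:
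$$\mathbb E\Bigl[1-\frac{\sin(2X/x_0)}{2X/x_0}\Bigr]\le\frac{K_1T\epsilon}{x_0}.$$
The integrand is nonnegative, and it is at least $1/2$ when $|X|\ge x_0$. Thus
$$\Pr(|X|\ge x_0)\le4K_1F^2JT\epsilon .\tag{7}$$

**Step 4: the reference block is rarely extreme.** Let $\mathcal E$ be the event that tree 1 of block 2 plays an extreme action. On $\mathcal E$,
$$U^*-U_2\ge\eta p^*(5-\sigma^2)\ge4\eta/F .$$
Let $\ell$ tend to zero on block 2 while keeping it fixed on block 1, so that $\phi\to0$. Then (5) gives $\mathbb E[U^*-U_2]\le2T\epsilon$. Since $U^*-U_2\ge0$, Markov's inequality yields
$$\Pr(\mathcal E)\le18FJT\epsilon .\tag{8}$$

**Step 5: arithmetic.** Let $\chi=0$ if tree 1 of block 1 plays an extreme action, and $\chi=1$ otherwise. Outside $\mathcal E$, the lattice structure of the offsets gives
$$X\in\frac1{FJ}\mathbb Z+(\chi p-p^*)\sigma .$$
The lattice spacing is $2\sigma$ and $|\chi p-p^*|<1$, so $|X|\ge|\chi p-p^*|\sigma$. Also $\chi p-p^*\in F^{-1}\mathbb Z$. Therefore $|X|<x_0$ forces $\chi p=p^*$. Since $p^*>0$, this means $p=p^*$.

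With $K=16K_1F^2+72F$, the bounds (7) and (8) are each at most $1/4$. The lemma follows. ∎

### E.6 Testing reduction and choice of parameters

Fix the constant $L=\lceil(5C+7)/\beta\rceil$, and take $\epsilon$ as in Lemma 10. If $Q$ is at least the number of vertices of $G$, then $S=O(Q^2)$, $A=O(Q)$ and $T=O(Q)$, with constants depending only on $L$. Hence
$$SA(B+H)/\zeta=O(Q^5),\qquad1/\epsilon=O(KQ^{L+1}).$$
For some computable $K_2(k)$, the learner's sample budget $N$ therefore satisfies
$$N\le K_2\,Q^{5C+6+(6-\beta)L}\le K_2\,Q^{6L-1}.$$
Let $Q$ be the least multiple of $2F$ that is at least both $K_2$ and the number of vertices of $G$. Then $N\le J^6$.

Let $M_\emptyset$ be $M_\circ$ with no marked edges in block 1. This model can be simulated from $G$ alone, whether or not $G$ has a solution. The reduction runs the learner on $M_\emptyset$ with its budgets enforced. It accepts if some policy in the output list has $p=p^*$. Since $L$ is constant, it runs in time $f(k)|G|^{O(1)}$ for a computable $f$.

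If $G$ has no solution, no policy has $p=p^*$, and the reduction rejects.

Suppose $G$ has a solution. The models $M_\circ$ and $M_\emptyset$ differ only in rows where a fair coin has bias $\alpha$. Each query therefore contributes divergence at most $4\alpha^2$. By the chain rule and Pinsker's inequality, the two runs have total variation distance at most
$$\sqrt{2N\alpha^2}\le\frac{\sqrt2}{18}<\frac14 .$$
By Lemma 10, the output list on $M_\circ$ contains a policy with $p=p^*$ with probability at least $1/2$. So the reduction accepts with probability at least $1/4$.

A constant number of repetitions gives a bounded-error fixed-parameter algorithm for a W[1]-hard problem. This contradicts Assumption 2. ∎
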